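# How Close Must a Library Plan Be? The Exponent of Plan Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanks and Weld (1995) estimated that, with branching factor $b$, generating a plan of length $n$ costs $b^n$, while adapting a library plan that needs $k$ modifications costs $(b+1)^k$. We determine how far this estimate can be improved on *regular* problems, in which a flaw has at most $b$ repairs and disappears only by being repaired.

We give an explicit function $\gamma_b$ and an adaptation algorithm that runs in time $\gamma_b(k/n)^n$, up to polynomial factors. The base is optimal unless exhaustive search can be beaten exponentially for the satisfiability of arbitrary Boolean formulas. This cost exceeds $(b+1)^k$ whenever $0<k\le n/2$, yet is below $b^n$ whenever $k<n$. For a subclass of the regular problems, and for their extension with function symbols, we also prove an identity that needs no hardness assumption: the optimal exponent of adaptation is exactly $\log_b\gamma_b(k/n)$ times the optimal exponent of generation.

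Finally, if $\mathrm{FPT}\ne\mathrm{W}[1]$, no bound of the form $f(k)$ times a polynomial is attainable, even for propositional problems with $b=2$. Under the same assumption, no deterministic polynomial-time retraction rule can keep Hanks and Weld's algorithm from discarding the whole of a nearly correct plan.

## 1. Introduction

A planner that has solved a similar problem before should have less work to do than one that starts from nothing. How much less is a practical question. The answer tells a retrieval routine which cases are worth returning, and it tells the designer of an adaptation algorithm how much room for improvement remains.

The SPA algorithm of Hanks and Weld (1995) makes the question precise, because it reduces adaptation to two kinds of moves:

- **RETRACTION**: Undo one decision of the library plan.
- **REFINEMENT**: Make one new decision, by repairing a flaw in one of at most $b$ ways.

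In Section 6.1 of their paper, Hanks and Weld suppose that a solution lies $k$ moves from the library plan and $n$ moves from the empty plan. Counting retraction as one extra branch, they compare $(b+1)^k$ with $b^n$. For $b=3$ they conclude that adaptation pays when $k$ is below about 80% of $n$, or when at most about 40% of the library plan's actions are inappropriate. They offer this as a loose guide.

### 1.1 Motivation

Retraction is a single branch only after one has chosen which decision to retract. Any choice preserves SPA's completeness, but few choices may lead to the nearby solution. An account of the cost of adaptation must therefore pay for finding the wrong decisions. It should also take credit for the fact that a rejected decision need not be tried again.

Both effects can be measured. Let $H$ be the binary entropy function, let $\kappa=k/n$, and put

$$
\gamma_b(\kappa)=
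\begin{cases}
2^{H(\kappa/2)}\,(b-1)^{\kappa/2} & \text{if } 0\le\kappa\le 2/b,\\[2pt]
b\,(b-1)^{\kappa-1} & \text{if } 2/b\le\kappa\le 1,\\[2pt]
b & \text{if } \kappa\ge 1.
\end{cases}
$$

Our results concern regular problems, which are defined in Section 3.2.

- We give an algorithm that adapts a plan in time $\gamma_b(\kappa)^n$, up to polynomial factors.
- We show that a smaller base, for even one pair $(b,\kappa)$, would decide the satisfiability of formulas on $v$ variables in time $(2-\varepsilon)^v$ times a polynomial. Barring that, the 80% threshold can be raised to 100% and no further, and the 40% threshold to $1-1/b$ and no further.
- For two classes, one narrower and one wider than the regular problems in SPA's language, we determine the optimal exponent of adaptation in terms of that of generation. This holds whether or not exhaustive search is optimal.
- Assuming $\mathrm{FPT}\neq\mathrm W[1]$, we show that breadth-first SPA visits at least $b^{n-2}$ plans on problems with $k$ vanishingly small relative to $n$, whatever deterministic polynomial-time rule selects its retractions. Under that assumption we also exclude every running time of the form $f(k)$ times a polynomial, even for propositional problems with $b=2$.

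All the lower bounds allow the planner to return any solution, however far it is from the library plan.

Section 2 reviews earlier analyses and Section 3 fixes definitions. Section 4 presents the algorithm, Section 5 proves the main theorem, and Section 6 derives $\gamma_b$. Section 7 examines the choice of retractions. Sections 8 and 9 discuss related techniques and open questions.

## 2. Previous Work on the Cost of Adaptation

Nebel and Koehler (1995) showed that reuse offers no worst-case gain over generation. They also showed that *conservative* reuse, which must retain as much of the old plan as possible, can be strictly harder. Liberatore (2005) obtained related results for single cases and for libraries. These are statements about complexity classes, and they do not measure the benefit of a case that is known to be close.

Au, Muñoz-Avila, and Nau (2002) showed that the results on conservative reuse do not apply to derivational analogy, which can shrink a search space exponentially. A lower bound meant to cover such planners must leave them free to return any solution.

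The closest work is that of de Haan, Roubíčková, and Szeider (2013). They proved that reuse with $k$ added steps is $\mathrm W[2]$-complete. They also observed that it becomes fixed-parameter tractable when the added actions are *post-unique*, meaning that no two share an effect. Their hardness proof uses an empty stored plan and a large choice of actions. It is therefore compatible with the estimate $(b+1)^k$. Here $b$ is a constant, and the difficulty of locating the errors in the stored plan is part of what we measure. We know of no earlier determination of the exponent of adaptation.

## 3. Plans, Distances, and Exponents

Throughout, $b\ge2$ is fixed and logarithms are to base two.

### 3.1 Plans and Decisions

We use SPA's representation, which comes from SNLP (McAllester & Rosenblitt, 1991). Actions have preconditions, add lists, and delete lists. Actions and goals may contain variables. A plan has steps, causal links, ordering constraints, and binding constraints. The *null plan* has only the initial step and the goal step.

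A *flaw* is one of two things.

- An *open condition* is a precondition or goal without a link. A way of repairing it names an effect of an existing step, or an effect of an action to be instantiated as a new step.
- A *threat* consists of a link and another step that could fall within the link and add or delete its proposition. A way of repairing it orders that step before the producer, orders it after the consumer, or separates the two propositions by binding constraints.

A *decision* is a flaw together with the link or constraints that repair it. Decisions refer to steps by name, and a name determines its step's action. A *refinement* adds one decision, provided the constraints remain consistent. A decision that links from an absent step also introduces that step.

We identify a *plan* with a set of decisions that can be reached from the null plan by refinements. A plan repairs any given flaw at most once. A *solution* is a plan without flaws. A *retraction* is the inverse of a refinement, which is what SPA's rule of retracting only "exposed" decisions is intended to ensure.

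The arguments of SPA's propositions are variables and constants. We also consider the extension in which they may be nested terms. In both languages the flaws of a plan and their repairs can be listed in polynomial time, using unification on shared terms in the second case (Paterson & Wegman, 1978).

### 3.2 Regular Problems

The estimate $b^n$ treats both $b$ and $n$ as independent of the order in which flaws are selected. The following conditions make that assumption explicit.

**Definition:** *A problem is* regular *if:*

1. *whenever $P\subseteq P'$ are plans, every flaw of $P$ that $P'$ does not repair is a flaw of $P'$; and*
2. *for every flaw of a plan $P$, at most $b$ different ways of repairing it are available in $P$ and the plans contained in $P$, taken together.*

The first condition always holds for open conditions. It fails only when a constraint added for another purpose happens to dispose of a threat.

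**Lemma 1:** *Let $P\subseteq P'$ be plans.*

1. *If a decision $d\in P'$ repairs a flaw of $P$, then $P\cup\{d\}$ is a refinement of $P$.*
2. *If the problem is regular and $P\ne P'$, then such a decision exists.*

The first part holds because the constraints of $P\cup\{d\}$ are among those of $P'$. For the second, take a derivation of $P'$ and let $d$ be its first decision outside $P$. The preceding decisions form a plan that is contained in $P$ and has the flaw that $d$ repairs. No decision of $P$ repairs this flaw, since $P'$ repairs it only once. By regularity it is a flaw of $P$. ∎

A problem is *flat* if:

- its initial state is empty;
- each action consists of one add effect and nothing else;
- no two goals unify; and
- each goal unifies with the effects of at most $b$ actions.

In a flat problem each step serves exactly one goal and there are no threats. The problem is therefore regular, and decisions correspond one to one with steps.

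We consider three nested classes:

- $\mathsf{FLAT}$: flat problems without function symbols;
- $\mathsf{REG}$: regular problems without function symbols;
- $\mathsf{TERM}$: regular problems in which function symbols are allowed.

### 3.3 Distance and Profile

Let $L$ be the library plan after it has been fitted to the new problem, and let $S$ be a solution. Among all renamings of the steps of $S$, and all plans $K$ contained in both $L$ and $S$, choose one that maximizes $|K|$.

**Definition:** *The* distance *from $L$ to $S$ is $k=|L|+|S|-2|K|$. The corresponding* profile *is $(a,r,t)$, where $a=|K|$, $r$ is the number of flaws of $K$ that $L$ repairs, and $t=|S|-a-r$.*

By Lemma 1, in a regular problem $k$ is the least number of moves needed to reach $S$ by retracting and then refining, as SPA does. The profile says that $a$ decisions are kept, $r$ are replaced, and $t$ are new. If several choices of $K$ are maximal, any of them may be used.

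Regularity forces $S$ to repair the $r$ reopened flaws, so $t\ge0$. Since $|L|\ge a+r$, we have

$$k\ge 2r+t. \tag{1}$$

In a flat problem equality holds. There $a$, $r$, and $t$ count the goals for which $L$ uses the same action as $S$, a different action, and no action.

The central quantity is

$$W(a,r,t)=\binom{a+r}{r}(b-1)^r\,b^t .$$

For nonnegative proportions with $\alpha+\rho+\tau=1$, define $\beta=\beta(\alpha,\rho,\tau)$ by

$$\log\beta=(\alpha+\rho)\,H\!\left(\frac{\rho}{\alpha+\rho}\right)+\rho\log(b-1)+\tau\log b,$$

where the first term is zero if $\alpha+\rho=0$. Whenever the three arguments below are integers, the standard entropy estimate for binomial coefficients gives

$$\frac{\beta^\ell}{\ell+1}\le W(\alpha\ell,\rho\ell,\tau\ell)\le\beta^\ell. \tag{2}$$

### 3.4 Exponents

An adaptation algorithm receives a problem, a plan $L$, and a number $n$ in unary. We write $N$ for the length of the input. The algorithm is promised a solution with $n$ decisions that is close to $L$ in a specified sense, and it must return some solution, including its links and bindings.

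The *exponent* of such a task is the infimum of the numbers $e\ge0$ for which a deterministic algorithm performs it in time $2^{en}N^{O(1)}$. *Generation* is the case in which $L$ is the null plan.

We compare these exponents with two others. Let $\sigma_{\rm circ}$ be the infimum of the numbers $e\ge0$ such that the satisfiability of Boolean circuits with $v$ inputs and size $N$ can be decided in time $2^{ev}N^{O(1)}$.

Define $\sigma_{\rm net}$ in the same way for *switching networks*. A network is an undirected multigraph with two terminals, whose edges are labeled by literals. We say that an assignment *satisfies* it if no path of true edges joins the terminals.

A formula over AND, OR, and NOT becomes a network by writing its negation with series and parallel connections. A network can in turn be evaluated by a polynomial-size circuit. Thus

$$0\le\sigma_{\rm net}\le\sigma_{\rm circ}\le1,$$

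and $\sigma_{\rm net}=1$ unless formula satisfiability can be decided in time $(2-\varepsilon)^vN^{O(1)}$ for some $\varepsilon>0$. For both problems, finding a satisfying assignment costs only a polynomial factor more than deciding whether one exists.

## 4. Adaptation by Decoding

The algorithm describes a solution by a short code relative to $L$. A *code* for the profile $(a,r,t)$ has three parts:

- `Marks`, a sequence containing $a$ copies of KEEP and $r$ copies of DROP;
- `Swaps`, a sequence of $r$ numbers between $1$ and $b-1$;
- `Extras`, a sequence of $t$ numbers between $1$ and $b$.

There are exactly $W(a,r,t)$ codes. The following function interprets one. It lists flaws and repairs in any fixed order, and it fails if an instruction cannot be carried out.

```
function Decode(L, Marks, Swaps, Extras): Plan or failure
 1  P := the null plan;  Dropped := the empty list
 2  for each mark in Marks do
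 3      F := the first flaw of P that L repairs and that is not in Dropped
 4      if the mark is KEEP then add to P the decision of L that repairs F
 5      else append F to Dropped
 6  Kept := P
 7  for the j-th flaw F in Dropped do
 8      list the ways of repairing F in P, omitting the way
            in which the decision of L would repair F in Kept
 9      refine P by entry number Swaps[j] of this list
10  for each number i in Extras do
11      refine P by the i-th way of repairing its first flaw
12  if P is a solution then return P else return failure
```

**Theorem 1:** *Suppose a regular problem has a solution $S$ with $n$ decisions and profile $(a,r,t)$. Then some code for that profile decodes to $S$, up to the names of steps. Consequently a solution can be found in time $W(a,r,t)\,(N+n)^{O(1)}$, without knowledge of the profile.*

Let $K$ be the common plan that defines the profile. We construct the code by following the decoder.

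In lines 2–5, choose KEEP exactly when the decision of $L$ belongs to $K$. Continue until line 3 has no flaw to select. By Lemma 1, $P$ remains a plan contained in $K$. If at the end $P\ne K$, the same lemma supplies a flaw of $P$ that $K$ repairs. That flaw cannot have been dropped, so line 3 could select it. Hence $P=K$.

By regularity every dropped flaw is still a flaw of $K$. The dropped flaws are therefore exactly the $r$ flaws of $K$ that $L$ repairs.

In lines 7–9 we maintain $K\subseteq P\subseteq S$. A dropped flaw $F$ is still present when its turn comes. Let $d$ and $d'$ be the decisions that repair it in $L$ and in $S$. Lemma 1 makes $d'$ available in $P$ and $d$ available in $K$. We must check that line 8 does not omit $d'$.

If it did, there would be two possibilities. The first is that $d=d'$. The second is that both decisions link from the same effect of a new instance of the same action. In that case neither instance occurs in $K$, and exchanging their names in $S$ makes $d=d'$ without changing $K$. Either way $K\cup\{d\}$ is a larger common plan, which is a contradiction.

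So $d'$ is on the list. By the second condition of regularity, the list has at most $b-1$ entries.

Finally, Lemma 1 shows that $P$ has a flaw as long as $P\ne S$. Every such flaw is repaired in $S$, so lines 10–11 can reach $S$ in exactly $t$ refinements.

For the running time, proceed in rounds $j=0,1,2,\ldots$. In round $j$, try all codes of all profiles with $a+r\le|L|$ and $W\le2^j$. There are at most $(|L|+1)^2(j+1)$ such profiles. The search succeeds by round $\lceil\log W(a,r,t)\rceil$, and $W(a,r,t)\le b^n$. ∎

The proof uses regularity only for plans contained in $S$. The theorem therefore also applies to domains whose branching factor grows in other parts of the search space.

## 5. The Exponent of Adaptation

Theorem 1 enumerates $W$ candidates. We now show that searching these candidates is as hard as a satisfiability problem on $\log W$ variables, with no loss in the exponent.

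**Theorem 2:** *Let $\alpha,\rho,\tau$ be nonnegative rationals with sum one. Consider adaptation under the promise that some solution with $n$ decisions has a profile within one of $(\alpha n,\rho n,\tau n)$ in each coordinate. The exponent of this task is*

$$\sigma_{\rm net}\log\beta\ \text{ on }\mathsf{FLAT},\qquad \sigma_{\rm circ}\log\beta\ \text{ on }\mathsf{TERM}.$$

*On $\mathsf{REG}$ it lies between these two values.*

The usual encodings of satisfiability into planning spend a step on each clause or gate. That would inflate $n$, and replacing one decision could then force many others to be replaced. We need a construction in which checking an assignment takes no decisions at all.

### 5.1 Checking by Unification

Consider assignments $x\in\{0,\ldots,b-1\}^n$. A *test* is a statement of the form $x_i=c$.

**Lemma 2:** *Given a network or circuit over tests, one can construct in polynomial time a flat problem with $n$ goals and $b$ actions, with the following property. Its plans correspond exactly to:*

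- *the partial assignments that leave at least one variable unassigned, and*
- *the total assignments that satisfy the network or circuit.*

*The latter are its solutions. For a network, no function symbols are needed.*

We first construct a set $E_{i,c}$ of equations between terms for each test $x_i=c$. A partial assignment *selects* the sets belonging to the tests it makes true.

There are two constants, `off` and `on`, and variables $z_0,\ldots,z_{n-1}$. Write $z_n$ for `on`. Every set $E_{i,c}$ contains the equation $z_{i-1}=z_i$. A total assignment thus forces $z_0=\texttt{on}$. If some $x_i$ is unassigned, the selected equations of this chain are solved by giving $z_0,\ldots,z_{i-1}$ the value `off` and the others the value `on`.

*Networks.* Name the terminals `off` and $z_0$, and make every other vertex a variable. For each edge labeled $x_i=c$, put into $E_{i,c}$ the equation between its ends. The equations of a total assignment are then solvable exactly when the terminals are disconnected. If a variable is unassigned, they are solved by giving every vertex the value `off`.

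*Circuits.* We use the simulation of circuits by unification due to Dwork, Kanellakis, and Mitchell (1984). Build a circuit of binary AND and OR gates over tests whose output, on total assignments, is true exactly when the given circuit is false. This is possible because negations can be pushed to the inputs, and a negated test is a disjunction of tests.

Give each wire $w$ two terms $p_w$ and $p'_w$. For the output gate these are `off` and $z_0$. For the other wires they are new variables. Each gate $w$ hands a pair of terms to each of its two inputs:

- An OR gate hands $(p_w,p'_w)$ to both.
- An AND gate hands $(p_w,m_w)$ to the first and $(m_w,p'_w)$ to the second, where $m_w$ is a new variable.

If a wire $w$ other than the output is handed the pairs $(s_1,s'_1),\ldots,(s_j,s'_j)$, form the equations

$$p_w=f_j(s_1,\ldots,s_j),\qquad p'_w=f_j(s'_1,\ldots,s'_j), \tag{3}$$

where $f_j$ is a function symbol of arity $j$. Put all the equations (3) into every $E_{i,c}$. If $w$ is the input wire for the test $x_i=c$, also put $p_w=p'_w$ into $E_{i,c}$.

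In any solution of the selected equations, $p_w=p'_w$ for every true wire $w$. This holds at the inputs. By (3), equality at a wire forces equality of every pair handed to it, so the property passes through both kinds of gates. A total assignment that makes the output true would therefore force $\texttt{off}=z_0=\texttt{on}$, and its equations have no solution.

Conversely, suppose the output is false or some variable is unassigned. Solve the chain as above, and define the remaining values from the output towards the inputs. Use (3) to define $p_w$ and $p'_w$. At an AND gate set $m_w=p_w$ if its first input is true, and $m_w=p'_w$ otherwise.

We check, in the same order, that every true wire has $p_w=p'_w$. The output is either false or has $z_0=\texttt{off}$. For any other true wire, consider a pair handed to it. If the gate that hands it over is true, all the terms of that gate are equal. If the gate is false, it is an AND gate with exactly one true input, and the choice of its middle variable makes the pair equal. Equation (3) now gives the required equality. In particular, all the selected input equations hold.

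*The planning problem.* Pad the sets $E_{i,c}$ to a common size $\Delta$ with the equation $\texttt{off}=\texttt{off}$. There is one predicate,

$$\texttt{Match}(\mathit{id};\,U_0,V_0;\,\ldots;\,U_{b-1},V_{b-1}),$$

in which each $U_c$ and $V_c$ is a list of $\Delta$ arguments. The action $A_c$ adds this proposition, with distinct variables in all positions except that $V_c$ repeats $U_c$. Goal $G_i$ has the constant $i$ in its first position. Its lists $U_c$ and $V_c$ hold the left and right sides of the equations in $E_{i,c}$.

No two goals unify, so the problem is flat. Supporting $G_i$ by $A_c$ imposes exactly the equations $E_{i,c}$ on the terms of the goals. Reading that decision as $x_i=c$ gives the stated correspondence. ∎

Any partial assignment that omits a variable is a legitimate library plan. It is a complete solution of the earlier problem that has only the assigned goals, and fitting it to the new problem just opens the remaining goals.

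### 5.2 The Lower Bound

We may assume $\beta>1$. Choose a large constant $\ell$ for which $\alpha\ell$, $\rho\ell$, and $\tau\ell$ are integers. Let $B\subseteq\{0,\ldots,b-1\}^\ell$ consist of the strings with exactly $\rho\ell$ nonzero entries among their first $(\alpha+\rho)\ell$ positions. Then $|B|=W(\alpha\ell,\rho\ell,\tau\ell)$.

Put $q=\lfloor\log|B|\rfloor$. By (2), $q/\ell$ tends to $\log\beta$ as $\ell$ grows. Fix a map

$$\pi:\{0,\ldots,b-1\}^\ell\to\{0,1\}^q$$

whose restriction to $B$ is onto.

Take a network or circuit with $v$ Boolean variables. Divide them into $h=\lceil v/q\rceil$ groups of $q$, adding unused variables if necessary. Represent each group as the image under $\pi$ of a block of $\ell$ variables with $b$ values each. Add one further unused variable, so that there are $n=\ell h+1$ in all.

Every literal is now a disjunction of at most $b^\ell$ conjunctions of tests. In a circuit we substitute this expression for the literal. In a network we replace the literal's edge by parallel paths, one for each conjunction. The size grows by a constant factor.

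Apply Lemma 2. Let $L$ assign zero to the first $(\alpha+\rho)\ell$ variables of each block.

Every solution yields a satisfying Boolean assignment. Conversely, a satisfying Boolean assignment has a preimage with every block in $B$. That preimage is a solution with profile

$$(\alpha\ell h,\ \rho\ell h,\ \tau\ell h+1), \tag{4}$$

which meets the promise.

Suppose adaptation can be done in time $2^{en}N^{O(1)}$. Run the algorithm for that long and check its output. This decides satisfiability in time $2^{e\ell v/q}N^{O(1)}$. Hence $e\ge\sigma q/\ell$, where $\sigma$ is $\sigma_{\rm net}$ for $\mathsf{FLAT}$ and $\sigma_{\rm circ}$ for $\mathsf{TERM}$. Letting $\ell$ grow gives $e\ge\sigma\log\beta$.

### 5.3 The Upper Bound

We try each profile allowed by the promise. By (2) and continuity, each has $\log W\le n\log\beta+o(n)$. Fix $\varepsilon>0$.

For $\mathsf{TERM}$, number the codes of the profile lexicographically. A code can be recovered from its number in polynomial time. So we can build a polynomial-size circuit with $\lceil\log W\rceil$ inputs that recovers a code, runs `Decode`, and accepts if it obtains a solution. By Theorem 1 the circuit for the correct profile is satisfiable. A satisfying input can be found in time $W^{\sigma_{\rm circ}+\varepsilon}N^{O(1)}$.

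For $\mathsf{FLAT}$ we need a network. Number the actions available for each goal from $0$ to $b-1$, repeating one if there are fewer than $b$. For each goal $i$ and action number $c$, take a fresh copy of the action. Join the corresponding arguments of its effect and the goal by edges labeled $x_i=c$.

A total assignment is inconsistent exactly when its edges connect two different constants. Take one copy of this graph for each pair of different constants, with that pair as terminals, and connect the copies in parallel. The satisfying assignments of the resulting network are the solutions.

It remains to reduce the number of variables. Divide the goals into $h=\lceil n/\ell\rceil$ blocks of size at most $\ell$. Try all of the at most $(\ell+1)^h$ ways of distributing the $r$ replacements among the blocks.

For one distribution, suppose block $j$ has $w_j$ admissible assignments. Then $\prod_jw_j\le W$. Index the assignments of block $j$ by $\lfloor\log w_j\rfloor+1$ bits, allowing repetitions. Each test depends on a constant number of these bits, so its edges can be replaced by constant-size networks. We obtain a network with at most $\log W+h$ Boolean variables. The total time is at most

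$$(2\ell+2)^h\,W^{\sigma_{\rm net}+\varepsilon}N^{O(1)}.$$

Letting $\ell$ grow and $\varepsilon$ shrink gives the upper bound. The statement about $\mathsf{REG}$ follows from the inclusions between the classes, and Theorem 2 is proved. ∎

### 5.4 Planners That Only Search

For planners that do not inspect the arguments of the goals, the construction gives a numerical bound without assumptions.

Fix a profile with $t\ge1$ and a library plan that assigns $a+r$ variables. For each of the $W$ total assignments $s$ with that profile, take the network that joins its terminals by one edge for every test that $s$ makes false. Lemma 2 produces $W$ problems. Each has a unique solution, and all have the same incomplete plans.

Suppose a deterministic planner sees a plan only as a list of goal–action pairs, and learns about the problem only by asking for the repairs of a flaw. Each request tests at most $b$ total assignments. An adversary can reject all tested assignments until only one candidate is left. The planner thus needs at least $(W-1)/b$ requests in the worst case, in whatever order it retracts and refines.

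## 6. When Does Adaptation Pay?

Hanks and Weld describe a library plan by its distance alone. The cost at a given distance is that of the worst profile compatible with it.

**Theorem 3:** *Let $\kappa>0$, and suppose some solution with $n$ decisions is promised to lie within distance $\kappa n$.*

1. *On regular problems, a solution can be found in time $\gamma_b(\kappa)^nN^{O(1)}$.*
2. *The exponent of this task is $\sigma_{\rm net}\log\gamma_b(\kappa)$ on $\mathsf{FLAT}$ and $\sigma_{\rm circ}\log\gamma_b(\kappa)$ on $\mathsf{TERM}$. On each of these two classes it equals $\log_b\gamma_b(\kappa)$ times the exponent of generation.*
3. *On $\mathsf{REG}$ the exponent lies between those two values. If $\sigma_{\rm net}=1$, it is exactly $\log\gamma_b(\kappa)$.*

We first bound $W$. For $\kappa\ge1$ use $W\le b^n$. Otherwise take $0<y\le1/(b-1)$ and put $Z=1+(b-1)y^2$. Then

$$Z-by=(1-y)\bigl(1-(b-1)y\bigr)\ge0,$$

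and therefore

$$W\,y^{2r+t}=\binom{a+r}{r}\bigl((b-1)y^2\bigr)^r(by)^t\le Z^{a+r}Z^t=Z^n.$$

By (1), $W\le(Zy^{-\kappa})^n$. Choose

$$y^2=\frac{\kappa}{(2-\kappa)(b-1)}\quad\text{if }\kappa\le\frac2b,\qquad y=\frac1{b-1}\quad\text{otherwise}.$$

Both choices lie in the allowed range and give $Zy^{-\kappa}=\gamma_b(\kappa)$. Part 1 follows from Theorem 1. The upper bounds in part 2 follow by applying Section 5.3 to each of the $O(n^2)$ possible profiles.

For the lower bounds, take a positive rational $\kappa'<\min(\kappa,1)$.

- If $\kappa'\le2/b$, use the proportions $(1-\kappa'/2,\ \kappa'/2,\ 0)$.
- Otherwise put $\mu=(1-\kappa')/(1-2/b)$ and use $(\mu-\mu/b,\ \mu/b,\ 1-\mu)$.

In both cases $2\rho+\tau=\kappa'$ and $\beta=\gamma_b(\kappa')$. In the second case the latter equality follows from $2^{H(1/b)}(b-1)^{1/b}=b(b-1)^{2/b-1}$.

The solutions in (4) then lie at distance $\kappa'(n-1)+1$, which is at most $\kappa n$ for large $n$. So the reduction of Section 5.2 applies. Let $\kappa'$ tend to $\min(\kappa,1)$.

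Finally, generation is the case $\tau=1$ of Theorem 2. Its exponents on the two classes are $\sigma_{\rm net}\log b$ and $\sigma_{\rm circ}\log b$. Part 3 follows from the inclusions. ∎

### 6.1 Comparison with the Original Estimate

For $b=3$, the base of the running time is as follows.

| $k/n$ | 0.10 | 0.25 | 0.50 | 0.79 | 0.90 | 1.00 |
|---|---|---|---|---|---|---|
| Estimate $4^{k/n}$ | 1.15 | 1.41 | 2.00 | 2.99 | 3.48 | 4.00 |
| $\gamma_3(k/n)$ | 1.26 | 1.59 | 2.09 | 2.59 | 2.80 | 3.00 |

If $\sigma_{\rm net}=1$, the estimate is too optimistic for good cases and too pessimistic for poor ones. In fact, for every $b\ge2$,

$$\gamma_b(\kappa)>(b+1)^\kappa\qquad\text{whenever }0<\kappa\le\tfrac12 .$$

To see this, note that $\log\gamma_b$ vanishes at zero and is concave on $[0,1]$: its first piece is concave, and its second is the tangent at $2/b$. It therefore suffices to check $\kappa=1/2$. For $b\ge4$ we have $\gamma_b(1/2)^2=b^2/(b-1)>b+1$. For $b=2,3$ we have $\gamma_b(1/2)^4=256(b-1)/27>(b+1)^2$.

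### 6.2 The Two Thresholds

We have $\gamma_b(\kappa)<b$ exactly when $\kappa<1$. The break-even ratio is thus $1$, rather than $\log_{b+1}b$.

Suppose instead that the library plan has full length and at most a fraction $\rho$ of its decisions must be replaced. The base $2^{H(\rho)}(b-1)^\rho$ increases with $\rho$ until it reaches $b$ at $\rho=1-1/b$. For $b=3$, a plan remains useful until two thirds of it is wrong.

On $\mathsf{FLAT}$ and on $\mathsf{TERM}$ these are the exact thresholds for optimal algorithms, provided only that generation has a positive exponent on the class. On $\mathsf{REG}$ they are exact if $\sigma_{\rm net}=1$.

## 7. Choosing What to Retract

We turn to very small distances, where the standard assumption $\mathrm{FPT}\ne\mathrm W[1]$ suffices.

Let the vertices of a graph be divided into $g$ nonempty classes, with edges only between different classes. An *independent transversal* is a set of pairwise nonadjacent vertices, one from each class. Deciding whether one exists is the multicolored clique problem with the edges between classes complemented, and is $\mathrm W[1]$-complete (Fellows, Hermelin, Rosamond, & Vialette, 2009). Under our assumption it cannot be decided in time $f(g)N^{O(1)}$ for any computable $f$.

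### 7.1 Retraction Rules for SPA

SPA begins with two copies of $L$ on its frontier, tagged UP and DOWN. A DOWN plan is replaced by its refinements for one flaw, all tagged DOWN. An UP plan has one decision retracted. It is replaced by the resulting parent, tagged UP, and by the other repairs of the reopened flaw, tagged DOWN.

A *retraction rule* chooses the decision to retract, given the problem, the library plan, and the earlier retractions. Hanks and Weld propose this choice as a place for heuristic knowledge.

**Theorem 4:** *Assume $\mathrm{FPT}\ne\mathrm W[1]$. For every deterministic polynomial-time retraction rule and every computable $f$, there are a problem in $\mathsf{FLAT}$ and a library plan such that:*

1. *a solution with $n$ decisions lies at distance $k$, where $n\ge f(k)$;*
2. *SPA retracts every decision of the library plan before it finds a solution; and*
3. *with breadth-first search it visits at least $b^{n-2}$ plans, however flaws are selected.*

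Given a partitioned graph, take one variable for each vertex and one extra variable. Call an assignment satisfying if the vertices with nonzero values form an independent transversal.

An assignment fails exactly when some class is all zero, or two vertices with nonzero values are adjacent or share a class. This is a disjunction of polynomially many conjunctions of tests, so it is described by a network of parallel paths. Apply Lemma 2, and let $L$ assign zero to every vertex. Every solution has distance $k=2g+1$.

Run the rule until all $n-1$ decisions of $L$ have been retracted, and let $u$ be the vertex it retracts last. Call the graph *bad* if it has an independent transversal and all its independent transversals contain $u$.

There must be a bad graph with $n\ge f(2g+1)$. Otherwise we could decide the existence of an independent transversal as follows. While $n\ge f(2g+1)$, compute $u$ and delete it, answering no if a class becomes empty. Since the graph is not bad, each deletion preserves the answer. Once $n<f(2g+1)$, use exhaustive search. This is a fixed-parameter algorithm, contrary to the assumption.

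Now run SPA on the problem built from such a bad graph. Every plan that descends from the initial DOWN entry, or from a sibling produced before the last retraction, contains the decision $x_u=0$. None of these plans is a solution, which proves part 2.

The siblings produced by the last retraction have one decision each and lie at search depth $n-1$. All solutions therefore lie at depth $2n-2$. By Lemma 2, each of those siblings has $b^{n-2}$ descendants at depth $2n-3$. Breadth-first search visits all of them before it selects a solution. ∎

On the same problems the algorithm of Section 4 takes time $(bn)^{k/2}N^{O(1)}$. Taking $f(k)=2^{2^k}$, for example, makes this quasi-polynomial, while SPA's time is exponential.

### 7.2 Propositional Problems

Lemma 2 relies on variables. Without them, the ordering constraints alone are enough to rule out $(b+1)^k$.

**Theorem 5:** *Assume $\mathrm{FPT}\ne\mathrm W[1]$. For no computable $f$ can an algorithm find a valid action sequence in time $f(k)N^{O(1)}$ whenever a solution is promised within distance $k$. This holds for regular propositional problems with $b=2$ in which every proposition is added by at most one action and deleted by at most one action.*

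Given a partitioned graph, arrange each class in a cyclic order, and let $u^+$ be the successor of $u$. We first describe a directed graph of steps.

Each vertex $u$ has three steps, $\mathit{make}_u$, $\mathit{use}_u$, and $\mathit{spoil}_u$, with an arc $\mathit{make}_u\to\mathit{use}_u$. To *connect* one step to another means to join them by a directed path of two arcs through a new *connector* step.

- For each vertex $u$, connect $\mathit{make}_u$ to $\mathit{spoil}_{u^+}$. These are the *ring* connectors.
- For each edge $\{u,w\}$, connect $\mathit{spoil}_u$ to $\mathit{use}_w$, and $\mathit{spoil}_w$ to $\mathit{use}_u$.

For a set $X$ of vertices, form $D_X$ by adding one more arc for each vertex $u$:

$$\mathit{use}_u\to\mathit{spoil}_u\ \text{ if }u\in X,\qquad \mathit{spoil}_u\to\mathit{make}_u\ \text{ if }u\notin X.$$

**Claim 1:** *$D_X$ is acyclic exactly when $X$ is independent and meets every class.*

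If $X$ misses a class, the $\mathit{spoil}$ steps, $\mathit{make}$ steps, and ring connectors of that class form a cycle. If $u,w\in X$ are adjacent, there is a cycle through $\mathit{spoil}_u$, $\mathit{use}_w$, $\mathit{spoil}_w$, and $\mathit{use}_u$.

Conversely, let $X$ be independent and meet every class. For $u\notin X$, the step $\mathit{use}_u$ is a sink. For $u\in X$, it leads only to $\mathit{spoil}_u$, which leads through connectors only to sinks. So no cycle contains a $\mathit{use}$ step. Any other cycle would have to go around the whole ring of a class, and each ring is broken at a member of $X$. This proves the claim.

*The planning problem.* Make one action for each step.

- $\mathit{make}_u$ adds a proposition $Q_u$, which $\mathit{use}_u$ requires and $\mathit{spoil}_u$ deletes.
- Every action other than the $\mathit{make}$ actions adds a goal proposition of its own.
- For each arc $s\to s'$ that touches a connector there is an initially true proposition, which $s$ requires, $s'$ deletes, and no action adds.

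Nothing else is initially true. Each action has one add effect with one consumer, so it occurs at most once in any plan. Every open condition has only one way of being repaired.

There are two kinds of threats. The threat belonging to a connector arc can be repaired only by the ordering which that arc represents. The threat from $\mathit{spoil}_u$ to the link for $Q_u$ can be repaired only by one of the two arcs displayed above.

None of these orderings can be implied by other decisions. Apart from the initial and goal steps, a connector has only one possible incoming arc and one possible outgoing arc. Likewise $\mathit{make}_u$ has only one possible incoming arc, and $\mathit{use}_u$ has only one possible outgoing arc. So once a threat's link and step are present, the threat remains until it is repaired. The problem is therefore regular with $b=2$, and its solutions correspond to the acyclic graphs $D_X$.

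*The library plan.* The earlier problem omits the goal of one ring connector in each class. Let $L$ solve it by ordering every $\mathit{spoil}_u$ before $\mathit{make}_u$. This is consistent, because all the rings are broken and all the $\mathit{use}$ steps are sinks.

Suppose $X$ is an independent transversal. Retract the $g$ orderings that belong to its vertices. Then make five refinements for each class: add the missing connector, link its precondition, repair the threats for its two arcs, and order $\mathit{spoil}_u$ after $\mathit{use}_u$ for the chosen vertex $u$. By Claim 1 this produces a solution, at distance at most $6g$.

Conversely, take any valid action sequence, possibly with repeated actions. Every action must occur in it. Choose one occurrence of each, taking for $\mathit{make}_u$ the last occurrence before the chosen $\mathit{use}_u$.

The chosen occurrences respect all the connector arcs, because the propositions of those arcs cannot be restored. Also $\mathit{spoil}_u$ does not fall between $\mathit{make}_u$ and $\mathit{use}_u$. Hence some $D_X$ is acyclic, and by Claim 1 that $X$ contains an independent transversal.

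An algorithm of the kind described, run for its time bound with $k=6g$ and followed by a check of its output, would thus decide the existence of an independent transversal in fixed-parameter time. ∎

These problems are post-unique. The tractability that de Haan et al. found for adding steps in such domains therefore does not extend to adaptation with retraction.

## 8. Related Work

Several of our tools come from outside planning. The decoder combines the replay of stored decisions (Veloso & Carbonell, 1993) with the idea behind limited discrepancy search (Harvey & Ginsberg, 1995). Searching a Hamming ball is a standard method for satisfiability (Dantsin et al., 2002). Belova, Dementiev, and Sagunov (2026) use it to speed up exhaustive search from a noisy prediction. The first piece of $\gamma_b$ is the growth rate of such a ball. The second piece arises because a replacement costs two moves and a new decision only one.

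Abrahamson, Downey, and Fellows (1995) related parameterized complexity to satisfiability by encoding bits in the positions of a few nonzero variables. The block code of Section 5.2 is a version of their device that loses nothing in the exponent. The circuit case of Lemma 2 adapts the construction of Dwork et al. (1984). Its role here is to let the bindings perform an arbitrary check while every decision remains individually retractable.

Allowing an algorithm to return a distant solution when a nearby one exists is known as *permissive* local search (Marx & Schlotter, 2011). The choice of one arc from each pair in Section 7.2 is an instance of polygraph acyclicity (Papadimitriou, 1979).

## 9. Conclusions

On regular problems, the worst-case value of a library plan is governed by the number $\binom{a+r}{r}(b-1)^rb^t$. A solution can be found by trying that many candidates, and the candidates can carry an arbitrary formula satisfiability problem with essentially as many assignments. Maximizing over the profiles at distance $k$ gives $\gamma_b(k/n)^n$ in place of $(b+1)^k$.

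### 9.1 On the Assumptions

Bounds of this kind have usually been based on the exponential time hypothesis or its strong form. Recent preprints refute both (OpenAI, 2026; Anthropic, 2026; see MIT Hardness Group et al., 2026), and we use neither. The new algorithms cover clauses of fixed width and certain constraint systems of linear size. To our knowledge they do not give $\sigma_{\rm net}<1$. Theorem 2 and the identities of Theorem 3 would remain true if they did.

Three limits should be kept in view. The upper bounds require regularity, at least among the plans contained in the promised solution. The exact lower bounds use goals with variables and predicates whose arity grows with the instance. Finally, the algorithm of Section 4 may revisit plans, so it is not systematic in SPA's sense.

### 9.2 Future Work

- For $\mathsf{REG}$ we have placed the exponent between $\sigma_{\rm net}\log\gamma_b$ and $\sigma_{\rm circ}\log\gamma_b$. Does the identity between adaptation and generation hold there without assumptions?
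- Theorem 5 gives a conditional lower bound for propositional problems, but leaves their exponent open.
- When threats can vanish without being repaired, a retraction need not be followed by a replacement. Does this make the worst case harder?
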